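# Sharp Mesh Conditions for Positive Cubature on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the holes of a subset of a convex body $D\subset\mathbb R^d$ must be to guarantee a positive cubature formula of degree $k$ with nodes in that subset.

For Lebesgue measure and nodes on a lattice, it suffices that every translate of $D/(100k(k+2d))$ meet the lattice. This holds for all bodies, lattices, dimensions and degrees $k\ge1$. For every $k$ and $d$ it fails on a simplex if 100 is replaced by $1/9$.

For arbitrary nodes in a fixed body with $C^1$ boundary, and a continuous positive weight, the critical diameter of an empty ball is asymptotic to $\gamma w/k^2$ as $k\to\infty$. Here $w$ is the minimal width of $D$, and $\gamma$ is independent of the body, the weight and the dimension. We also show that the highest degree of a positive formula for Lebesgue measure on the points $0,1/N,\dots,1$ is asymptotic to $\sqrt{\tau N}$. The constants solve extremal problems for entire functions, and satisfy $5.3\le\gamma<5.79$ and $13.15<\tau<14.69$.

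*Key words and phrases.* Tchakaloff set, positive cubature, convex body, covering radius, equidistant quadrature.

## 1. Introduction

Let $D$ be a convex body in $\mathbb R^d$, let $\omega$ be continuous and positive on $D$, and put $Lf=\int_D\omega f$. Write $\mathcal P_k$ for the real polynomials of total degree at most $k$. A set $T\subset D$ is a *Tchakaloff set of degree $k$* if there are finitely many points $x_i\in T$ and weights $\lambda_i>0$ with

$$Lf=\sum_i\lambda_if(x_i),\qquad f\in\mathcal P_k. \tag{1}$$

Wilhelmsen [19] separated the construction of (1) into two problems: to find a finite Tchakaloff set, and to compute weights on it. His nearest point algorithm computes the weights. For the first problem it searches finer and finer grids, and a theorem of Davis [6] ensures that some grid will do. Our subject is how fine the grid, or any other set of nodes, has to be.

There are two main results.

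**A. Grids, uniformly in degree and dimension.** Let $\omega=1$ and $k\ge1$, and let $\Gamma$ be a translate of a full-rank lattice. If every translate of $\mu D$ meets $\Gamma$, where

$$\mu=\frac1{100\,k(k+2d)}, \tag{2}$$

then $\Gamma\cap D$ is a Tchakaloff set of degree $k$. As a condition valid for all bodies and lattices, (2) is best possible up to an absolute factor, for each pair $k,d$ (Theorem 1).

**B. Arbitrary nodes, with the exact constant.** Let $C$ be a second convex body. Call a closed set $T\subset D$ *$\varepsilon$-dense* if it meets every translate of $\varepsilon C$ contained in $D$. Let $\varepsilon_k(D,C)$ be the supremum of those $\varepsilon$ for which every $\varepsilon$-dense set is a Tchakaloff set of degree $k$. Write $w_D(\nu)$ for the width of $D$ in the direction $\nu$. If $D$ has $C^1$ boundary, then

$$\lim_{k\to\infty}k^2\varepsilon_k(D,C)=\gamma\,\min_{|\nu|=1}\frac{w_D(\nu)}{w_C(\nu)}, \tag{3}$$

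with one constant $\gamma$ for all $D$, $C$, $\omega$ and $d$ (Theorem 2). In particular, for holes homothetic to $D$ the critical ratio is asymptotically the same as on an interval.

The proof of (3) also gives the asymptotic law for equidistant quadrature (Theorem 3). On an interval we obtain, in addition, an exact criterion for every degree and every functional (Theorem 4).

The scale $k^{-2}$ is classical. See Bernstein [3] and Wilson [20] for the interval, Wilhelmsen [18] for convex sets, and Huybrechs [10] for computations. Positive formulas on scattered nodes have been derived from integral sampling inequalities on spheres [12] and on $C^2$ domains [5]. The latter work allows wider spacing away from the boundary, with constants depending on the domain. Equidistributed and random nodes are treated in [2], [8], [9]. We know of no earlier determination of the optimal joint dependence on $k$ and $d$, or of the limits in Theorems 2 and 3.

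Section 2 collects the known facts that we use, and Section 3 describes the method. Result A is proved in Section 4, and result B in Sections 5 and 6. Section 7 treats the interval, and Section 8 gives numerical bounds.

## 2. Background and Preliminaries

Tchakaloff [17] proved that $D$ itself is a Tchakaloff set of every degree. Davis [6] showed that, for a given degree, a long enough initial segment of any dense sequence in $D$ is one also.

We write $\|f\|_B=\int_B|f|$ and $f_-=\max(-f,0)$. A convex body is *smooth* if its boundary is $C^1$; its outer unit normal is then denoted by $\nu(z)$. The letter $A$ denotes constants independent of the degree and of the polynomial considered. The first positive zero of the Bessel function $J_\alpha$ is $j_\alpha$.

*Property P1.* For any linear functional $L$, a closed set $T\subset D$ is a Tchakaloff set of degree $k$ if and only if $Lf\ge0$ whenever $f\in\mathcal P_k$ is nonnegative on $T$. This is the separation theorem, applied to the closed cone generated by the evaluations at points of $T$. By Carathéodory's theorem, at most $\dim\mathcal P_k$ nodes are then needed.

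*Property P2* (Newman [13]). If $u$ is a linear combination of powers $\lambda^{a_j}$ with distinct $a_j\ge0$, then $|u'(1)|\le11\left(\sum a_j\right)\max_{[0,1]}|u|$.

*Property P3* (Bernstein inequalities [4], [7]). A polynomial $g$ of degree at most $n$ satisfies

$$|g'(0)|\le n\max_{[-1,1]}|g|,\qquad \int_0^1\sqrt{s(1-s)}\,|g'|\,ds\le An\int_0^1|g|\,ds .$$

An entire function $H$ of exponential type at most $\sigma$ satisfies

$$|H(u)|\le e^{\sigma|\operatorname{Im}u|}\sup_{\mathbb R}|H|,\qquad \|H'\|_{\mathbb R}\le\sigma\|H\|_{\mathbb R}.$$

*Property P4* (Alexandrov; see [15]). Almost every boundary point of a convex body is a *normal point*: the supporting hyperplane is unique, and the boundary has a second-order Taylor expansion there.

*Property P5.* Consider the weight $(x(1-x))^\alpha$ on $[0,1]$, where $\alpha=0$ or $1$. The least zero of the orthogonal polynomial of degree $m$ is asymptotic to $j_\alpha^2/(4m^2)$. The norm of $d/dx$ on polynomials of degree at most $m$, in the weighted $L^2$ space, is asymptotic to $m^2/j_{(\alpha-1)/2}$; see [1]. Here $j_{-1/2}=\pi/2$.

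## 3. Description of the Method

By Property P1, we must show that a polynomial which is nonnegative at the nodes has a nonnegative integral. As in [12], we compare its value at each point with its value at a nearby node.

A fixed displacement is controlled by a Markov inequality with constant of order $k(k+d)$. The displacement to a node, however, varies from point to point, and estimating it one coordinate at a time loses a factor $d$. For a lattice, a random shift makes the displacement independent of the point. This is the dithering device of quantization theory [21]. The shift leaves an error of the same kind as the original one, for a smaller polynomial of lower degree. Induction on the degree then removes the loss.

For (3), we show that tangential displacements of size $k^{-2}$ are negligible in a smooth body. The nodes can therefore be moved onto chords which span nearly the whole width of the body, and the problem becomes one-dimensional. At the end of a chord, polynomials converge after rescaling to entire functions, and these define $\gamma$. For the converse we magnify a cubature formula near a boundary point. An integration over supporting hyperplanes eliminates the curvature, which is why curvature does not appear in (3).

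## 4. Grids in an Arbitrary Convex Body

Let $k\ge1$ and $M=11k(k+2d)$. The first lemma uses Stein's method [16] of deducing an integral inequality from a uniform one.

**LEMMA 1.** *Let $B\subset\mathbb R^d$ be a convex body containing $0$, let $f\in\mathcal P_k$, and let $\varepsilon>0$. Then*

$$\|v\cdot\nabla f\|_B\le2M\|f\|_B,\qquad \|f(\cdot+\varepsilon v)-f\|_B\le(e^{2\varepsilon M}-1)\|f\|_B,\qquad v\in B-B, \tag{4}$$

*and*

$$\|f\|_{(1+\varepsilon)B}\le e^{\varepsilon M}\|f\|_B,\qquad \Big|\int_{(1+\varepsilon)B}f-\int_Bf\Big|\le(e^{\varepsilon M}-1)\|f\|_B. \tag{5}$$

*Proof.* For $y\in B$, define an operator on $\mathcal P_k$ by $X_yf=d\cdot f+(x-y)\cdot\nabla f$. Given a measurable $\psi$ with $|\psi|\le1$, put

$$u(\lambda)=\lambda^d\int_B\psi(x)f\big(y+\lambda(x-y)\big)\,dx .$$

This is a combination of $\lambda^d,\dots,\lambda^{d+k}$, and the sum of the exponents is $(k+1)(k+2d)/2\le k(k+2d)$. For $0\le\lambda\le1$ we have $y+\lambda(B-y)\subset B$, so $|u(\lambda)|\le\|f\|_B$. Since $u'(1)=\int_B\psi X_yf$, Property P2 shows that $X_y$ has norm at most $M$.

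Now $(y-y')\cdot\nabla=X_{y'}-X_y$, and translation by $\varepsilon v$ is $\exp(\varepsilon v\cdot\nabla)$. This gives (4). The operator $\exp(\log(1+\varepsilon)X_0)$ sends $f$ to $(1+\varepsilon)^df((1+\varepsilon)\,\cdot)$, which gives (5). ∎

Let $\Lambda$ be a lattice with a measurable fundamental domain $Q$. For $z\in\mathbb R^d$, let $y(z)$ be the point of $Q$ for which $z+y(z)\in\Lambda$.

**LEMMA 2.** *Suppose that $0\in B$, $Q\subset\varepsilon B$ and $\varepsilon M\le1/9$. Then for all $s\in\mathbb R^d$ and $f\in\mathcal P_k$,*

$$\int_B|f(x+y(x-s))-f(x)|\,dx\le0.39\,\|f\|_B. \tag{6}$$

*Proof.* Keep $k,\varepsilon,Q$ fixed. We use induction on the degree of $f$, simultaneously for all $s$ and all bodies $B$ satisfying the hypotheses. For constant $f$ the left side is zero.

The body $B'=(1+\varepsilon)B$ also satisfies the hypotheses, and it contains $B+u$ for each $u\in Q$. Write $f(\cdot-u)=f+f_u$, so that $f_u$ has lower degree than $f$. Substitute $x=z-u$ and abbreviate $y=y(z-u-s)$. The left side of (6) is at most

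$$\int_{B'}|f(z+y)-f(z)|\,dz+\int_{B'}|f_u(z+y)-f_u(z)|\,dz .$$

Put $\theta=e^{2/9}-1$. By the induction hypothesis and (4), the second integral is at most $0.39\,\theta\|f\|_{B'}$.

Now average over $u\in Q$. For fixed $z$ we have $y\equiv u+s-z\pmod\Lambda$, so $y$ is uniformly distributed on $Q$. By Fubini's theorem and (4), the average of the first integral is at most $\theta\|f\|_{B'}$. By (5), the total is at most $1.39\,\theta e^{1/9}\|f\|_B$. Since $\theta e^{1/9}<0.28$, this proves (6). ∎

We can now prove result A.

**THEOREM 1.** *Let $\omega=1$ and $k,d\ge1$.*

(a) *Let $D\subset\mathbb R^d$ be a convex body and $\Gamma$ a translate of a full-rank lattice. If $\Gamma$ meets every translate of $\mu D$, with $\mu$ given by* (2), *then $\Gamma\cap D$ is a Tchakaloff set of degree $k$.*

(b) *Let $D$ be a simplex and $\mu>8/(k(k+2d))$. There is a translate $\Gamma$ of a lattice which meets every translate of $\mu D$, and for which $\Gamma\cap D$ is not a Tchakaloff set of degree $k$.*

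*Proof.* (a) Assume $0\in D$ and write $\Gamma=s+\Lambda$. The hypothesis says that $\mu D+\Lambda=\mathbb R^d$, so $\mu D$ contains a measurable fundamental domain $Q$. Put $B=(1-\mu)D$ and $\varepsilon=\mu/(1-\mu)$. Then $Q\subset\varepsilon B$, $D=(1+\varepsilon)B$ and $\varepsilon M\le1/9$.

Let $f\in\mathcal P_k$ be nonnegative on $\Gamma\cap D$. For $x\in B$, the point $x+y(x-s)$ lies in $\Gamma\cap D$. Hence $f_-(x)$ is bounded by the integrand of (6). By (5),

$$\int_Df\ge\|f\|_B-2\int_Bf_--(e^{1/9}-1)\|f\|_B\ge(1-0.78-0.12)\|f\|_B\ge0 .$$

Property P1 applies.

(b) Choose affine coordinates in which a facet of $D$ lies at height $t=0$ and the opposite vertex at $t=1$. The height has density proportional to $(1-t)^{d-1}$. Let $m=\lceil k/2\rceil$ and $b=m(m+d)$. The orthogonal polynomial of degree $m$ for this density is

$$p(t)={}_2F_1(-m,m+d;1;t)=1-bt+\tfrac14b(b-d-1)t^2-\cdots .$$

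Its zeros $0<t_1<\dots<t_m$ satisfy $\sum t_i^{-1}=b$ and $\sum t_i^{-2}\ge b^2/2$. Consequently $t_1\le2/b\le8/(k(k+2d))$.

Choose $t_1<h_0<h<\mu$ and let $\Gamma=\eta\mathbb Z^{d-1}\times(h_0+h\mathbb Z)$. Any translate of $\mu D$ is cut by a layer of $\Gamma$ less than $h$ above its base. The section is homothetic to the base of $D$ with ratio at least $\mu-h$, so it meets $\Gamma$ if $\eta$ is small.

All points of $\Gamma\cap D$ have $t\ge h_0$. Thus $f=(t-h_0)p(t)^2/(t-t_1)^2$, which belongs to $\mathcal P_k$, is nonnegative on $\Gamma\cap D$. By orthogonality,

$$Lf=(t_1-h_0)\,L\big[p^2/(t-t_1)^2\big]<0 .\qquad∎$$

Theorem 1 has a consequence in terms of the lattice width of $D$, which is the least length of the range on $D$ of a nonzero integral linear form. Reis and Rothvoss [14] proved that a convex body without integer points has lattice width $O(d\log^3(2d))$. Applying this to the translates of $\mu D$, we find that either $\mathbb Z^d\cap D$ is a Tchakaloff set of degree $k$ for Lebesgue measure, or $D$ has lattice width $O(k(k+d)\,d\log^3(2d))$.

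## 5. The Problem on a Half-Line

Let $\mathcal E_\sigma$ consist of the real entire functions $G$ which are integrable on $(0,\infty)$ and for which $|G(u^2)|e^{-\sigma|\operatorname{Im}u|}$ is bounded in the plane. For such functions, $\int G$ and $\|G\|$ are taken over $(0,\infty)$. Let $\mathcal S_\sigma$ be the subclass of functions that decrease faster than every power on $(0,\infty)$. Each $\mathcal S_\sigma$, $\sigma>0$, contains a function $\chi$ with $\chi(0)=1$ and $\chi\ge0$ on $[0,\infty)$: take for $\chi(u^2)$ the squared Fourier transform of a suitable even bump function.

For $h>0$, consider two conditions, of which the second implies the first.

**(H)** $G$ is nonnegative at some point of every closed interval of length $h$ in $[0,\infty)$.

**(W)** $G(jh)\ge0$ for $j=0,1,2,\dots$.

We define

$$\begin{aligned}\gamma&=\inf\{h:\text{ some }G\in\mathcal S_2\text{ with }\textstyle\int G<0\text{ satisfies (H)}\},\\ \tau&=\inf\{h:\text{ some }G\in\mathcal S_2\text{ with }\textstyle\int G<0\text{ satisfies (W)}\}.\end{aligned} \tag{7}$$

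Section 8 shows that both are positive and finite. This is not needed before then.

**LEMMA 3.** *If $h>\gamma$, there are $\sigma<2$ and $G\in\mathcal S_\sigma$ satisfying* (H) *with $\int G<0$. If $0<h<\gamma$, every nonzero $G\in\mathcal E_2$ satisfying* (H) *has $\int G>0$. The same statements hold for $\tau$ and* (W).

*Proof.* For the first statement, take a function allowed in (7) for some $h_0<h$, and replace it by $G(h_0t/h)$.

For the second, we begin with an estimate for $F\in\mathcal E_3$. Put $H(u)=uF(u^2)$. Then $2u^2F'(u^2)=H'(u)-H(u)/u$, and Property P3 gives $\int_1^\infty\sqrt t\,|F'|\,dt\le2\|F\|$. If $F$ satisfies (H), then $F_-(t)\le\int_t^{t+h}|F'|$. With $R=\max(1,64h^2)$, it follows that

$$\int_R^\infty F_-\le\tfrac14\|F\|. \tag{8}$$

Suppose that $G\neq0$ satisfies the condition in question and $\int G\le0$. Fix $0<\delta<1$ and put

$$p(t)=c\,t^j\left(\frac{\sin(\delta\sqrt t/2N)}{\delta\sqrt t/2N}\right)^{2N}.$$

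The last factor tends to 1 locally uniformly as $N\to\infty$. Taking first $j$ and then $N\ge j$ large, we obtain $\int_0^R|G|p\le\frac18\int_R^{2R}|G|p$. Choose $c>0$ so that $0\le p\le1$ on $[0,\infty)$. By (8), $\int(Gp)_-\le\frac38\|Gp\|$, and therefore $\int Gp>0$.

Thus $\int G(1-p)<0$. Take $\chi\in\mathcal S_\delta$ as above, and let $\sigma=2+2\delta$. For small $\eta>0$, the function $G_1(t)=G(t)(1-p(t))\chi(\eta t)$ lies in $\mathcal S_\sigma$ and has a negative integral. It is nonnegative at every point of $[0,\infty)$ where $G$ is. Hence $G_1(4t/\sigma^2)$ is allowed in (7) with $h\sigma^2/4$ in place of $h$. For small $\delta$ this contradicts the choice of $h$. ∎

For a polynomial $g$ of degree at most $n$ in one variable, define

$$E_g(s)=\Big(\max_{[s,\,s+h/n^2]}g\Big)_-,\qquad 0\le s\le1-h/n^2 .$$

**LEMMA 4.** (a) *If $0<h<\gamma$, there is $c\in(0,1)$ such that for all large $n$ and all $g$ of degree at most $n$,*

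$$\int_0^1g\ge c\int_0^1|g|-\frac1c\int E_g. \tag{9}$$

(b) *Let $0<h<\tau$ and $n=\lfloor\sqrt{hN}\rfloor$. For large $N$, every $g$ of degree at most $n$ that is nonnegative at $0,1/N,\dots,1$ has $\int_0^1g\ge0$.*

*Proof.* If (a) fails, there are counterexamples with $n\to\infty$ and $c\to0$. Put $F(t)=g(t/n^2)$ and $E(t)=E_g(t/n^2)$, and normalize so that $\int_0^{n^2}|F|=1$. The failure of (9) gives

$$\int E\to0,\qquad \limsup\int_0^{n^2}F\le0. \tag{10}$$

By (4) with $d=1$, the integrals $\int_0^{n^2}|F'|$ are bounded. Hence $|F|\le A$ on $[0,n^2]$, and Property P3 yields $|F(n^2\sin^2(u/n))|\le Ae^{2|\operatorname{Im}u|}$. Along a subsequence, $F(t)$ and $F(n^2-t)$ therefore converge locally uniformly to functions $G_0,G_1\in\mathcal E_2$, with $\|G_0\|+\|G_1\|\le1$. Both satisfy (H), by (10) and continuity.

We have $F_-(t)\le E(t)+\int_t^{t+h}|F'|$. For fixed $R\ge2h$, the weighted inequality in Property P3 gives

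$$\int_R^{n^2-R}F_-\le\int E+AR^{-1/2}.$$

Letting $n\to\infty$ and then $R\to\infty$, we find that $\int_0^{n^2}F_-\to\int(G_0)_-+\int(G_1)_-$. Consequently

$$\int_0^{n^2}F\longrightarrow\big(1-\|G_0\|-\|G_1\|\big)+\int G_0+\int G_1 .$$

By Lemma 3, the three terms are nonnegative and do not all vanish. This contradicts (10).

If (b) fails for a sequence of $N$, then (10) holds with $E=0$. Since $n^2/N\to h$, the limits $G_0,G_1$ satisfy (W), and we reach the same contradiction. ∎

We shall also pass in the opposite direction, by the classical device of periodization. Let $G\in\mathcal E_\sigma$ satisfy $|G(t)|\le A(1+t)^{-N}$ for $t\ge0$, where $N\ge1$. For real $\rho\ge1$, define

$$G^{[\rho]}(\rho^2\sin^2\theta)=\sum_{j\in\mathbb Z}G\big(\rho^2(\theta+j\pi)^2\big). \tag{11}$$

By the Paley–Wiener theorem, the sum is an even $\pi$-periodic trigonometric polynomial with frequencies at most $\sigma\rho$. Thus $G^{[\rho]}$ is a polynomial of degree at most $\sigma\rho/2$.

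For $0\le\theta\le\pi/2$, the terms with $j\neq0$ contribute $O(\rho^{-2N})$. Hence $|G^{[\rho]}(t)|\le A(1+t)^{-N}$ on $[0,\rho^2]$, uniformly in $\rho$, and $G^{[\rho]}\to G$ locally uniformly on $[0,\infty)$. If $G$ is also bounded below by a positive multiple of $(1+t)^{-N}$, then so is $G^{[\rho]}$ on $[0,\rho^2]$, uniformly in $\rho$.

**LEMMA 5.** *For every $G\in\mathcal S_\sigma$ and every integer $r\ge0$, there is $g\in\mathcal S_\sigma$ with*

$$G(t)=\int_{\mathbb R^r}g\big(t+\tfrac12|\eta|^2\big)\,d\eta .$$

*Proof.* Property P3, applied to $u^{2N}G(u^2)$, gives

$$|G(z)|\le A_N(1+|z|)^{-N}e^{\sigma|\operatorname{Im}\sqrt z|}\quad\text{for every }N.$$

The function $|\operatorname{Im}\sqrt z|=((|z|-\operatorname{Re}z)/2)^{1/2}$ is subadditive and vanishes on $[0,\infty)$. Cauchy's estimate therefore shows that $G'\in\mathcal S_\sigma$. Direct integration shows that $IG(z)=\int_{\mathbb R}G(z+\eta^2/2)\,d\eta$ also belongs to $\mathcal S_\sigma$.

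In polar coordinates, $I^2G(t)=2\pi\int_t^\infty G$, so $I^2(-G'/2\pi)=G$. Thus $I$ maps $\mathcal S_\sigma$ onto itself, and so does $I^r$. ∎

## 6. Arbitrary Nodes in a Smooth Convex Body

In this section $D$, $C$ and $\omega$ are fixed, and $k\to\infty$. By (4), each first partial derivative has norm at most $Ak^2$ on $\mathcal P_k$. Tangential derivatives are of smaller order.

**LEMMA 6.** *Let $D$ be smooth. Let $P(x)$ be a bounded measurable matrix function on $D$, continuous near $\partial D$, with $P(z)\nu(z)=0$ on $\partial D$. Fix $R>0$ and put*

$$\Omega_f(x)=k^{-2}\sup_{|u|\le R/k^2}|P(x)\nabla f(x+u)| .$$

*Then $\int_D\Omega_f=o(1)\|f\|_D$, uniformly for $f\in\mathcal P_k$.*

*Proof.* We first show that

$$\|V\cdot\nabla f\|_D=o(k^2)\|f\|_D \tag{12}$$

for each continuous vector field $V$ on $D$ that is tangent to $\partial D$.

Place the origin in the interior of $D$. The gauge $p$ of $D$ is $C^1$ away from the origin. Given $\delta>0$, choose a polynomial field $U$ with $|U-V|\le\delta$ on $D$ and $|U\cdot\nabla p|\le\delta/2$ on $\partial D$. By uniform continuity, $p(x+tU(x))\le1+\delta|t|$ for all $x\in D$ and all small $|t|$. Define

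$$\Phi_t(x)=(1-s(t))(x+tU(x)),\qquad s(t)=k^{-2}+\tfrac14\delta^2k^2t^2,\qquad |t|\le\frac1{\delta k}.$$

For large $k$ we have $\delta|t|\le s(t)\le\frac12$. Then $\Phi_t$ maps $D$ injectively into $D$, with Jacobian at least $2^{-d-1}$.

Put $g(x)=f(x/(1-k^{-2}))$. By (5), $\|g\circ\Phi_t\|_D\le2^{d+1}\|g\|_D\le A\|f\|_D$, where $A$ is independent of $\delta$. As a function of $t$, $g\circ\Phi_t$ is a polynomial of degree at most $3k$, and its derivative at $0$ is $U\cdot\nabla f$. Integrate it against the sign of that derivative and apply Property P3. This gives $\|U\cdot\nabla f\|_D\le3A\delta k^2\|f\|_D$. By (4), replacing $U$ by $V$ adds at most $A\delta k^2\|f\|_D$. This proves (12).

Using a cutoff near $\partial D$, we can bound $|P\nabla f|$ by a finite sum of terms $|V\cdot\nabla f|$ covered by (12). Indeed, we use the rows of $P$ near the boundary, and multiples of the coordinate fields in the interior. Finally, Taylor's formula gives

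$$\Omega_f(x)\le k^{-2}\sum_\alpha\frac{(R/k^2)^{|\alpha|}}{\alpha!}\,|P(x)\nabla\partial^\alpha f(x)| .$$

Integrate, and use (12) together with $\|\partial^\alpha f\|_D\le(Ak^2)^{|\alpha|}\|f\|_D$. ∎

Write $\kappa=\min_\nu w_D(\nu)/w_C(\nu)$.

**LEMMA 7.** *Let $D$ be smooth and $0<\beta<\gamma\kappa$. For all large $k$, every $\beta k^{-2}$-dense set is a Tchakaloff set of degree $k$.*

*Proof.* Choose $h$ with $\beta/\kappa<h<\gamma$, and let $c$ be given by Lemma 4(a). For each $a\in\partial D$ we have $hw_D(\nu(a))>\beta w_C(\nu(a))$. Hence there are an interior point $b$, a number $\eta>0$, and an open neighborhood $Z$ of $a$ in $\partial D$, such that

$$h\,(z-b)\cdot\nu(z)\ge\beta w_C(\nu(z))+2\eta,\qquad z\in Z. \tag{13}$$

The cone $K=\{z+s(b-z):z\in Z,\ 0\le s<1\}$ is relatively open in $D$. Finitely many such cones $K_1,\dots,K_J$ cover $\partial D$. By a partition of unity, write $\omega=\omega_0+\dots+\omega_J$ with continuous $\omega_j\ge0$, where $\omega_0$ is supported in the interior of $D$ and $\omega_j$ in $K_j$ for $j\ge1$.

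Let $T$ be $\beta k^{-2}$-dense, and let $f\in\mathcal P_k$ be nonnegative on $T$. The estimates that follow are uniform in $T$ and $f$.

Each point of the support of $\omega_0$ is within $O(k^{-2})$ of $T$. Apply Lemma 6 with $P$ equal to the identity on that support and zero elsewhere. It gives $\int_D\omega_0f_-=o(1)\|f\|_D$, so

$$\int_D\omega_0f\ge\int_D\omega_0|f|-o(1)\|f\|_D. \tag{14}$$

Next fix a cone $K=K_j$ with its data $b,\eta,Z$. Given $\delta>0$, choose a polynomial $q$ with $q\ge0$ and $|q-\omega_j|\le\delta$ on $D$. For $z\in Z$ put

$$g_z(s)=(1-s)^{d-1}(qf)\big(z+s(b-z)\big).$$

Its degree is at most $n=k+\deg q+d$, and $n/k\to1$.

We estimate $E_{g_z}(s)$. Let $x=z+s(b-z)$, $x'=x+hn^{-2}(b-z)$ and $\nu=\nu(z)$. Consider the slab bounded by the hyperplanes through $x$ and $x'$ orthogonal to $\nu$. By (13), for large $k$ its thickness is at least $(\beta w_C(\nu)+\eta)k^{-2}$. Translate $\beta k^{-2}C$ so that one of its highest points in the direction $\nu$ is $x-\eta k^{-2}\nu$. The translate lies in the slab, and its points $x+v$ satisfy

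$$|v|\le Ak^{-2},\qquad v\cdot\nu\le-\eta k^{-2}.$$

For large $k$ this translate lies in $D$. That is clear when $s\ge\frac12$. When $s<\frac12$, let $p$ be the gauge of $D$ about $b$. Then $\nabla p(x)=\nu/((z-b)\cdot\nu)$, and uniformly

$$p(x+v)=p(x)+v\cdot\nabla p(x)+o(k^{-2})\le p(x)\le1 .$$

The translate therefore contains a point $y\in T$. There is a point $x''$ of the segment $[x,x']$ with $y-x''$ orthogonal to $\nu$. Let $P(x)$ be the orthogonal projection onto the tangent space at the point where the ray from $b$ through $x$ meets $\partial D$. This $P$ satisfies the hypotheses of Lemma 6. Since $f(y)\ge0$, we have $f(x'')\ge-A\Omega_f(x)$ for a suitable fixed $R$. It follows that

$$E_{g_z}(s)\le A(1-s)^{d-1}\Omega_f(x).$$

The volume element in $K$ is $(1-s)^{d-1}\,((z-b)\cdot\nu(z))\,ds\,dS(z)$. Apply (9) to each $g_z$ and integrate over $Z$. By Lemma 6,

$$\int_Kqf\ge c\int_Kq|f|-o(1)\|f\|_D .$$Replace $q$ by $\omega_j$, sum over $j$, and add (14). We obtain

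$$Lf\ge\big(c\min_D\omega-2J\delta-o(1)\big)\|f\|_D .$$

The numbers $c$ and $J$ do not depend on $\delta$. Taking $\delta$ small and then $k$ large, we conclude by Property P1. ∎

The converse uses only one normal point. Write points of $\mathbb R^d$ as $(y,x)\in\mathbb R^{d-1}\times\mathbb R$, and let $\varphi(y)=\min\{x:(y,x)\in D\}$. Suppose that $\varphi$ is defined near $0$ and that

$$D\subset\{0\le x\le1\},\qquad \varphi(y)=\tfrac12|y'|^2+o(|y|^2), \tag{15}$$

where $y'$ consists of the first $r$ coordinates of $y$, $0\le r\le d-1$. We use the magnified coordinates

$$Y=ky,\qquad X=k^2x,\qquad t=X-\tfrac12|Y'|^2 .$$

When $d=1$, the variable $Y$ is absent.

**LEMMA 8.** *Assume* (15). *Let $T_k$ be Tchakaloff sets of degree $k$, for a sequence $k\to\infty$. Suppose that $t\in S$ at every subsequential limit of magnified points of $T_k$, where $S\subset[0,\infty)$. If $\sigma<2$ and $G\in\mathcal S_\sigma$ is nonnegative on $S$, then $\int G\ge0$.*

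*Proof.* Let $D_k$ be the magnified body. Its indicator tends almost everywhere to that of $\Pi=\{t\ge0\}$. Magnify a formula (1) on $T_k$, and multiply its weights by $k^{d+1}/\omega(0)$. This gives a positive measure $m_k$ on $D_k$ with

$$\int F\,dm_k=\int_{D_k}F\,\frac{\omega(Y/k,X/k^2)}{\omega(0)}\,dY\,dX,\qquad F\in\mathcal P_k. \tag{16}$$

Choose $R\ge1$ with $|y|\le R$ on $D$. Choose $\delta>0$ so small that $\delta/2+\delta R\le1$ and $(1+\delta)\sigma/2+\delta R\le1$.

We first bound the measures. Define $W\in\mathcal E_\delta$ by

$$W(u^2)=\Big(\frac{v^2-\sin^2v}{v^4}\Big)^{d+1},\qquad v=\frac{\delta u}{2d+2}.$$

On $[0,\infty)$ this function is comparable to $(1+t)^{-d-1}$. Apply (16) to $W^{[k]}(X)\,W^{[Rk]}(|Y|^2)$, which has degree at most $k$. By the estimates following (11),

$$\int(1+X)^{-d-1}(1+|Y|^2)^{-d-1}\,dm_k\le A. \tag{17}$$

A subsequence of $m_k$ therefore converges vaguely to a positive measure $m$. This measure satisfies (17), and $t\in S$ on its support.

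Fix $\eta\in\mathbb R^r$. The convex functions $k^2\varphi(Y/k)$ converge locally uniformly to $\frac12|Y'|^2$. Their supporting affine functions at $(\eta,0)$ thus converge to that of the limit. Subtracting them from $X$, we obtain affine functions $\ell_k$ with

$$0\le\ell_k\le k^2+O(k)\ \text{ on }D_k,\qquad \ell_k\longrightarrow t+\tfrac12|Y'-\eta|^2 .$$

Take $g$ from Lemma 5, and take $\chi\in\mathcal S_\delta$ as in Section 5. The polynomials

$$F_k=g^{[(1+\delta)k]}(\ell_k)\,\chi^{[Rk]}(|Y|^2)$$

have degree at most $k$. On $D_k$ we have $1+X\le A(1+\ell_k)(1+|Y|)$. Hence, for large $k$ and every $N$,

$$|F_k|\le A_N(1+X)^{-N}(1+|Y|^2)^{-N}\quad\text{on }D_k.$$

Together with (17), this permits passage to the limit in (16):

$$\int g\big(t+\tfrac12|Y'-\eta|^2\big)\chi(|Y|^2)\,dm=\int_\Pi g\big(t+\tfrac12|Y'-\eta|^2\big)\chi(|Y|^2)\,dY\,dX .$$

Now integrate over $\eta$. Fubini's theorem applies by (17) and the rapid decrease of $g$ and $\chi$. The result is

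$$\int G(t)\chi(|Y|^2)\,dm=\int\chi(|Y|^2)\,dY\cdot\int_0^\infty G(t)\,dt .$$

The left side is nonnegative, and the first factor on the right is positive. ∎

These lemmas give result B.

**THEOREM 2.** *Let $D$ and $C$ be convex bodies in $\mathbb R^d$, and let $\omega$ be continuous and positive on $D$. If $D$ is smooth, then* (3) *holds with $\gamma$ defined by* (7). *Without any smoothness assumption,*

$$\limsup_{k\to\infty}k^2\varepsilon_k(D,D)\le\gamma .$$

*Proof.* For smooth $D$, Lemma 7 gives $\liminf k^2\varepsilon_k\ge\gamma\kappa$.

Now let $D$ be arbitrary, and let $a$ be a normal point of $D$ with normal $\nu$. Choose a chord of $C$ joining its two supporting hyperplanes orthogonal to $\nu$. Take affine coordinates with origin $a$ in which this chord is vertical and the corresponding supporting hyperplanes of $D$ are $x=0$ and $x=1$. After a linear change of $y$, (15) holds. The chord has length $\lambda=w_C(\nu)/w_D(\nu)$.

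Let $h>\gamma$, take $G$ from Lemma 3, and put $S=\{t\ge0:G(t)\ge0\}$. Let $T_k$ be the closure of

$$\{(y,x)\in D:\ k^2(x-\varphi(y))\in S\}.$$

By (H), $T_k$ meets every vertical segment of length $h/k^2$ in $D$. It is therefore $h/(\lambda k^2)$-dense. Since $\int G<0$, Lemma 8 shows that $T_k$ is a Tchakaloff set of degree $k$ for only finitely many $k$. Hence

$$\limsup k^2\varepsilon_k(D,C)\le\gamma\,w_D(\nu)/w_C(\nu).$$

For $C=D$ this is the second assertion. If $D$ is smooth, its normal map is continuous and onto the unit sphere. By Property P4, the normals at normal points are then dense, and (3) follows. ∎

Taking $C$ to be a ball of diameter 1 gives the statement in the abstract.

## 7. The Interval

We first treat the problem of Bernstein [3] and Wilson [20].

**THEOREM 3.** *Let $k(N)$ be the highest degree of a positive formula for $\int_0^1f$ with nodes among $0,1/N,\dots,1$. Then $k(N)^2/N\to\tau$.*

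*Proof.* If $h<\tau$, Lemma 4(b) and Property P1 give $k(N)\ge\lfloor\sqrt{hN}\rfloor$ for large $N$.

Let $h>\tau$, and suppose that the degree $k=\lceil\sqrt{hN}\rceil$ is attained for infinitely many $N$. Since $k^2/N\to h$, Lemma 8 applies with $S=\{0,h,2h,\dots\}$. Its conclusion contradicts Lemma 3. ∎

For $D=C=[0,1]$, the number $\varepsilon_k$ can be found exactly. Products of shifted polynomials were used by Infusino, Kuna, Lebowitz and Speer [11] in a sufficient condition for the moment problem on the nonnegative integers. For the class of all $h$-dense sets they give a necessary and sufficient condition.

**THEOREM 4.** *Let $d=1$, let $L$ be any linear functional on $\mathcal P_k$, and let $0<h<\frac12$. Every $h$-dense subset of $[0,1]$ is a Tchakaloff set of degree $k$ if and only if*

$$L\big[\varrho(x)\,q(x-h/2)\,q(x+h/2)\big]\ge0 \tag{18}$$

*for each $\varrho\in\{1,\ x-h,\ 1-h-x,\ (x-h)(1-h-x)\}$ and each real polynomial $q$ with $\deg\varrho+2\deg q\le k$.*

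*Proof.* Call $f$ *admissible* if $\{x\in[0,1]:f(x)\ge0\}$ is $h$-dense. By Property P1, we must show that (18) holds exactly when $L$ is nonnegative on the admissible members of $\mathcal P_k$.

If a product is negative throughout an interval, then so is one of its factors. Products of admissible polynomials are therefore admissible. The factors $x-h$ and $1-h-x$ are admissible. So is $q(x-h/2)q(x+h/2)$: if it has no zero on $[s,s+h]$, then $q$ has constant sign on $[s-h/2,s+3h/2]$, and the product is positive. Thus (18) is necessary.

Conversely, let $f\neq0$ be admissible. The components of $\{f<0\}$ in $[0,1]$ have length at most $h$, and are of the form $(a,b)$, $[0,b)$ or $(a,1]$. Divide successively by $(x-a)(x-b)$, $x-b$ or $a-x$, respectively. What remains is nonnegative on $[0,1]$, and we factor it over the reals. In this way $f$ becomes a positive constant times a product of factors

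$$(x-c-h/2)(x-c+h/2)+e,\qquad (x-h)+e,\qquad (1-h-x)+e,$$

each with its own $e\ge0$. Multiply out. The squares of $x-h$ and $1-h-x$ are again factors of the first kind, and can be expanded in turn. Hence $f$ is a positive combination of the polynomials in (18), with no increase of degree. ∎

Thus $\varepsilon_k$ on the interval is determined by the semidefiniteness of at most four explicit matrices, of order at most $k/2+1$. By Theorem 2, $\gamma$ is the limit of the resulting numbers $k^2\varepsilon_k$.

## 8. Numerical Bounds

Throughout this section, $Lf=\int_0^1f$.

**THEOREM 5.** *We have*

$$5.3\le\gamma\le j_0^2=5.783\ldots,\qquad 13.159\ldots=\frac{4\pi^2}3\le\tau\le j_1^2=14.681\ldots.$$

*Proof.* The upper bounds follow by the classical argument. Let $p$ be the Legendre polynomial of degree $m$ on $[0,1]$, with least zero $x_1$. For $h>x_1$, the polynomial $(x-h)p^2/(x-x_1)^2$ is nonnegative on the $h$-dense set $[h,1]$ and has a negative integral. Thus $\varepsilon_{2m-1}\le x_1$, and Property P5 gives $\gamma\le j_0^2$.

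Next let $p$ be orthogonal for the weight $x(1-x)$, again with degree $m$ and least zero $x_1$. If $1/N>x_1$, then $x(1-x)(x-1/N)p^2/(x-x_1)^2$ is nonnegative at the equidistant nodes and has a negative integral. Thus $k(N)\le2m$, and $\tau\le j_1^2$ follows.

For the lower bound on $\tau$, let $h\le4\pi^2/3$ and let $G\in\mathcal S_2$ satisfy (W). We have $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$ on $\mathbb C^2$. The Fourier transform of $G(|x|^2)$ on $\mathbb R^2$ therefore vanishes for $|\xi|\ge2$. In the hexagonal lattice of minimal distance $\sqrt h$, all squared lengths are multiples of $h$. Its nonzero dual frequencies have length at least $4\pi/\sqrt{3h}\ge2$. By Poisson summation, $\int G$ is a positive multiple of the sum of $G(|x|^2)$ over this lattice, and so it is nonnegative.

For the lower bound on $\gamma$, we verify (18) with $h=5.3/k^2$ and large even $k$. The identity

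$$(1-2h)(x-h)=(x-h)^2+(x-h)(1-h-x)$$

and its reflection reduce the linear choices of $\varrho$ to the other two.

Write $\partial=d/dx$, $p=\cosh(h\partial/2)q$ and $r=\tanh(h\partial/2)p$. The series terminate, and

$$q(x-h/2)q(x+h/2)=p^2-r^2.$$

In any norm for which $h\|\partial\|<\pi$, the power series gives $\|r\|\le\tan(h\|\partial\|/2)\|p\|$. For the weight 1, Property P5 gives $h\|\partial\|/2\to5.3/(4\pi)<\pi/4$. This settles $\varrho=1$.

The remaining choice is $\varrho=x(1-x)-h(1-h)$. Gaussian quadrature with $k/2+1$ nodes shows that

$$\int_0^1x(1-x)p^2\ge(j_0^2+o(1))k^{-2}\int_0^1p^2 .$$

Using Property P5 for the weight $x(1-x)$, we obtain

$$\int_0^1\varrho\,(p^2-r^2)\ge\Big(1-\frac{5.3}{j_0^2}-\tan^2\frac{5.3}{8j_0}-o(1)\Big)\int_0^1x(1-x)p^2 .$$

Since $j_0=2.4048\ldots$, we have $1-5.3/j_0^2>0.083$ and $\tan^2(5.3/(8j_0))<0.081$. Thus (18) holds for large even $k$, and Theorems 4 and 2 give $\gamma\ge5.3$. ∎

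The highest positive equidistant degree is therefore asymptotic to a multiple of $\sqrt N$ with coefficient between 3.62 and 3.84.

We do not have closed forms for $\gamma$ and $\tau$. We also do not know whether (3) holds for bodies with corners, or whether a condition of the order (2) suffices for sets that are not lattices.

## References

1. A. I. APTEKAREV, A. DRAUX, V. A. KALYAGIN & D. N. TULYAKOV, "Asymptotics of sharp constants of Markov–Bernstein inequalities in integral norm with Jacobi weight," *Proc. Amer. Math. Soc.*, v. 143, 2015, pp. 3847–3862.
2. F. BĚLÍK, A. NARAYAN & J. TURNAGE, "Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares," arXiv:2609.09506.
3. S. N. BERNSTEIN, "On quadrature formulas with positive coefficients," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1937.
4. R. P. BOAS, *Entire Functions*, Academic Press, New York, 1954.
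5. F. DAI & A. PRYMAK, "$L^p$-Bernstein inequalities on $C^2$-domains and applications to discretization," *Trans. Amer. Math. Soc.*, v. 375, 2022.
6. P. J. DAVIS, "A construction of nonnegative approximate quadratures," *Math. Comp.*, v. 21, 1967, pp. 578–582.
7. Z. DITZIAN & V. TOTIK, *Moduli of Smoothness*, Springer, New York, 1987.
8. J. GLAUBITZ, "Construction and application of provable positive and exact cubature formulas," arXiv:2108.02848.
9. S. HAYAKAWA, H. OBERHAUSER & T. LYONS, "Hypercontractivity meets random convex hulls: Analysis of randomized multivariate cubatures," arXiv:2210.05787.
10. D. HUYBRECHS, "Stable high-order quadrature rules with equidistant points," *J. Comput. Appl. Math.*, v. 231, 2009, pp. 933–947.
11. M. INFUSINO, T. KUNA, J. L. LEBOWITZ & E. R. SPEER, "The truncated moment problem on $\mathbb N_0$," *J. Math. Anal. Appl.*, v. 452, 2017, pp. 443–468.
12. H. N. MHASKAR, F. J. NARCOWICH & J. D. WARD, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, v. 70, 2001, pp. 1113–1130.
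13. D. J. NEWMAN, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, v. 18, 1976, pp. 360–362.
14. V. REIS & T. ROTHVOSS, "The subspace flatness conjecture and faster integer programming," *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023.
15. R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.
16. E. M. STEIN, "Functions of exponential type," *Ann. of Math.* (2), v. 65, 1957, pp. 582–592.
17. V. TCHAKALOFF, "Formules de cubatures mécaniques à coefficients non négatifs," *Bull. Sci. Math.* (2), v. 81, 1957, pp. 123–134.
18. D. R. WILHELMSEN, "Nonnegative cubature on convex sets," *SIAM J. Numer. Anal.*, v. 11, 1974, pp. 332–346.
19. D. R. WILHELMSEN, "A nearest point algorithm for convex polyhedral cones and applications to positive linear approximation," *Math. Comp.*, v. 30, 1976, pp. 48–57.
20. M. W. WILSON, "Necessary and sufficient conditions for equidistant quadrature formula," *SIAM J. Numer. Anal.*, v. 7, 1970, pp. 134–141.
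21. R. ZAMIR, *Lattice Coding for Signals and Networks*, Cambridge Univ. Press, 2014.
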